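\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{as}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}

\title{\bf\large A Direct Proof for Conditional Inference in\\ Location-Invariant Adaptive Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the core theorem of Chen and Andrews (2023) on batched bandit experiments whose design ignores a common shift in all outcomes. It says that, given the stopping time and all differences among earlier batch-arm means, the last batch and one precision-weighted sum are jointly Gaussian and sufficient. We prove this by changing variables once and completing one square, in place of the original four-part induction on conditional means and covariance matrices. The proof needs no additional assumption and allows zero assignment probabilities. We also shorten the proof of the companion theorem on uniform asymptotic coverage with non-Gaussian outcomes.
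\end{abstract}

\section{Introduction}

Suppose an experimenter compares $K$ treatment arms over at most $T_0$ batches (Zhang, Janson and Murphy, 2020; Hirano and Porter, 2023). Arm $k$ has unknown mean $\mu_k$. In batch $t$ it receives each unit with probability $\Pi_{tk}$ and yields a sample mean $X_{tk}$. Earlier results may influence these probabilities, the number $T$ of batches run, and the linear combination $\eta'\mu$ that is eventually reported. We want inference that is valid conditional on all three choices.

Chen and Andrews (2023), henceforth CA, solve this problem for \emph{location-invariant} designs, whose decisions do not react to a common shift in the $X_{tk}$. Their core result, Theorem~3.7,\footnote{Numbers refer to the January 2026 version of their paper.} conditions on all differences among the means observed before the last batch. Those batches then contribute a single Gaussian statistic $L$, and inference reduces to weighted least squares on $L$ and the last batch.

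CA's proof, the only one we know of, follows the experiment forward in time. It conditions on one batch of differences after another, and updates the conditional mean and covariance of the whole history by Kalman-type recursions with pseudoinverses. Four claims about these recursions are proved by simultaneous induction. A rank argument then gives sufficiency.

We condition on all the differences at once. This leaves one free coordinate in the earlier batches, their common level. The design does not depend on that coordinate, so along it the joint density is the exponential of a quadratic. Completing the square proves the theorem, with no induction and no matrix algebra.

The device is classical. Fisher (1934) and Pitman (1939) used it to condition on the configuration of a sample from a location family. Restricting a Gaussian density to a line is also standard in selective inference (Lee et al., 2016), including after active data collection (Nishino et al., 2026). Invariant allocation rules go back at least to Robbins and Siegmund (1974), and van den Akker, Werker and Zhou (2025) use them to remove the common level from the distribution of two-sample statistics. CA themselves write down the adaptive likelihood in their Section~5 and remark that it recovers their procedure under Thompson sampling. Our contribution is to show that Fisher's calculation gives their entire theorem, for every invariant design.

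CA also prove that a feasible version of their interval has uniformly correct conditional coverage in large non-Gaussian experiments. For that result we keep their overall plan and replace its two technical components. One characteristic function replaces their bounded-Lipschitz comparison and uniform central limit theorem. An explicit formula for the estimator replaces their analysis of the continuity of pseudoinverses.

Section~\ref{sec:setup} describes the Gaussian model, Section~\ref{sec:main} states the core theorem, and Section~\ref{sec:asy} states the asymptotic theorem. Appendices~\ref{app:main} and~\ref{app:asy} contain the proofs, which use no result of CA.

\section{Problem setup}\label{sec:setup}

Batch $t$ has $n_t=c_tn$ units, where $n$ is a normalizing constant.\footnote{One may also take $n=\sum_{t\le T}n_t$, as CA do in their Section~2. Our proof fixes the value of $T$, so it covers both conventions.} The arm variances $\Sigma=\diag(\sigma_1^2,\dots,\sigma_K^2)$ are known and positive. Write $\Pi_t=\diag(\Pi_{t1},\dots,\Pi_{tK})$, $X_t=(X_{t1},\dots,X_{tK})'$ and $X_{1:t}=(X_1,\dots,X_t)$. The model is
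\begin{equation}\label{eq:model}
X_t\mid X_{1:t-1}\sim\N\Big(\mu,\frac1nV_t\Big),\qquad
V_t=\diag\Big(\frac1{p_{t1}},\dots,\frac1{p_{tK}}\Big),\qquad
p_{tk}=\frac{c_t\Pi_{tk}}{\sigma_k^2}.
\end{equation}

The \emph{design} consists of $\Pi_t$, the indicator $\one(T>t)$ and, on $\{T=t\}$, the target $\eta$, for $t\le T_0$. Each is a measurable function of $X_{1:t-1}$. Thus the last batch and the target are both announced one period ahead. The first-batch probabilities are fixed and positive. We take $2\le T\le T_0$, since there is nothing to prove for a one-batch experiment.

We allow $\Pi_{tk}=0$ for $t\ge2$. The cell $(t,k)$ is then empty. It is omitted from the data and from sums, and the corresponding coordinate is deleted from \eqref{eq:model} and from \eqref{eq:law} below. CA state their theorem for the case with no empty cells.

\section{Conditional inference under location-invariance}\label{sec:main}

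\begin{defn}
The design is \emph{location-invariant} if each of its functions is unchanged when the same real number is added to every observed $X_{tk}$.
\end{defn}

Let $\Delta X_{1:T-1}$ collect the differences $X_{tk}-X_{1K}$ over all observed cells with $t<T$.\footnote{CA's display defining $\Delta X$ stops at $k=K-1$. Their proof uses all $K(T-1)-1$ differences, as we do.} Let $1$ be the vector of ones, and define
\[
L=\sum_{t<T}\sum_kp_{tk}X_{tk},\qquad \lambda_k=\sum_{t<T}p_{tk}>0,\qquad \lambda=(\lambda_1,\dots,\lambda_K)'.
\]

\begin{theorem}[CA, Theorem 3.7]\label{thm:main}
For every location-invariant design,
\begin{equation}\label{eq:law}
\begin{bmatrix}L\\X_T\end{bmatrix}\Bigm|(T,\Delta X_{1:T-1})
\ \sim\
\begin{bmatrix}L\\X_T\end{bmatrix}\Bigm|(T,\Pi_{2:T})
\ \sim\
\N\left(\begin{bmatrix}\lambda'\mu\\ \mu\end{bmatrix},\
\frac1n\begin{bmatrix}\lambda'1&0\\0&V_T\end{bmatrix}\right).
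\end{equation}
In the conditional model for $X_{1:T}$ given $(T,\Delta X_{1:T-1})$, the pair $(L,X_T)$ is sufficient for $\mu$.
\end{theorem}

The proof is in Appendix~\ref{app:core}.

\subsection{The least-squares estimator}

With $^+$ denoting the Moore--Penrose inverse, weighted least squares in \eqref{eq:law} gives
\begin{equation}\label{eq:wls}
S^\star=M^+b,\qquad
M=\frac{\lambda\lambda'}{\lambda'1}+\diag(p_{T1},\dots,p_{TK}),\qquad
b_k=\frac{\lambda_kL}{\lambda'1}+p_{Tk}X_{Tk}.
\end{equation}
The next lemma removes the pseudoinverse. It is purely algebraic. When every arm appears in the last batch, it restates CA's equations (6) and (7).

\begin{lemma}\label{lem:wls}
Let $A=\{k:p_{Tk}>0\}$, and let $\eta\ne0$ vanish outside $A$. Put
\[
\gamma=\frac{\sum_k\eta_k\lambda_k/p_{Tk}}{\lambda'1+\sum_k\lambda_k^2/p_{Tk}}\ \text{ if $A$ contains every arm},\qquad \gamma=0\ \text{ otherwise},
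\]
and $a=\eta-\gamma\lambda$. Then
\begin{equation}\label{eq:closed}
\eta'S^\star=\gamma L+\sum_{k\in A}a_kX_{Tk},\qquad
\eta'M^+\eta=\gamma^2\lambda'1+\sum_{k\in A}\frac{a_k^2}{p_{Tk}}>0.
\end{equation}
\end{lemma}

The coefficients $\gamma$ and $a$ are functions of $(T,\Delta X_{1:T-1})$, and $\gamma\lambda+a=\eta$. For such targets, Theorem~\ref{thm:main} therefore gives
\begin{equation}\label{eq:pivot}
Z=\frac{\sqrt n\,(\eta'S^\star-\eta'\mu)}{(\eta'M^+\eta)^{1/2}}\ \Bigm|\ (T,\Delta X_{1:T-1})\ \sim\ \N(0,1).
\end{equation}
In particular, $Z$ is independent of $(T,\eta,\Pi_{1:T})$, and the interval based on it has exact conditional coverage.

\section{Uniform asymptotics under location-invariance}\label{sec:asy}

Now let $n=\sum_{t\le T_0}n_t\to\infty$ with $n_t/n\to c_t\in(0,1)$. The potential outcomes $X_i=(X_i(1),\dots,X_i(K))$ are i.i.d.\ from $P\in\mathcal P$, with means $\mu_k(P)$ and variances $\sigma_k^2(P)$. Given the earlier batches, the units $i\in\mathcal I_t$ of batch $t$ are assigned with probabilities $\Pi_{tn}$, independently of each other and of their potential outcomes. Let $D_{ik}$ indicate that unit $i$ receives arm $k$.

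Write $N_{tkn}$ and $X_{tkn}$ for the count and the mean in cell $(t,k)$, an empty mean being zero. Write $W_{tkn}$ and $\hat\sigma^2_{tkn}$ for the empirical mean and variance of arm $k$ over batches $1,\dots,t$. Let $\Omega_{tn}$ be diagonal with entries $n\hat\sigma_{tkn}^2/\sum_{s\le t}N_{skn}$. If a cumulative count or variance is zero, any fixed convention may be used, since this has vanishing probability.

The experiment starts from a fixed positive $\Pi_1$ and has $T_n\ge2$ batches. If $T_n>t$, three measurable rules are evaluated at $(\sqrt nW_{tn},\Omega_{tn})$. They are a stopping rule $\Xi_{t+1}\in\{0,1\}$, with $\Xi_{T_0}=0$, and two assignment rules:
\[
\begin{array}{lll}
\text{if }\Xi_{t+1}=1,&\text{then }T_n>t+1&\text{and }\Pi_{t+1,n}=\kappa_{t+1,(0)};\\
\text{if }\Xi_{t+1}=0,&\text{then }T_n=t+1&\text{and }\Pi_{t+1,n}=\kappa_{t+1,(1)}.
\end{array}
\]
The following conditions are CA's, read as explained in Remark~\ref{rmk:reading}.

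\begin{as}\label{as:mom}
There are constants $C_1,C_2$ such that $1/C_1\le\sigma_k^2(P)\le C_1$ and $\E_P\|X_i\|^4<C_2$ for all $k$ and all $P\in\mathcal P$.
\end{as}

Fix $0<\epsilon\le c_1\min_k\Pi_{1k}/C_1$.

\begin{defn}\label{def:liac}
A rule $g(w,\Omega)$ is \emph{location-invariant and adequately continuous} (LIAC) if $g(w+u1,\Omega)=g(w,\Omega)$ for all $u\in\R$ and the following holds. Take any nonempty set $J$ of arms and any diagonal $\Omega$ with diagonal entries in $[\epsilon,1/\epsilon]$. Set $w_k=-\infty$ for $k\notin J$. Then, for Lebesgue-almost every $(w_j)_{j\in J}$, the values $g(w_m,\Omega_m)$ have a common limit $\bar g(w,\Omega)$ along all sequences $\R^K\ni w_m\to w$ and positive diagonal $\Omega_m\to\Omega$.
\end{defn}

\begin{as}\label{as:rules}
All three rules are LIAC for every $t$. Wherever $\bar\kappa_{t+1,(0)}(w,\Omega)$ exists, it gives positive probability to each arm with $w_k>-\infty$.
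\end{as}

\begin{as}\label{as:prune}
No coordinate of $\kappa_{t+1,(1)}$ takes a value in $(0,\epsilon)$.
\end{as}

\begin{as}\label{as:eta}
The target $\eta_n$ is a fixed function of $T_n$, the set $E_n=\{k:\Pi_{T_nkn}=0\}$, and the ranking of the entries of $W_{T_n-1,n}$, with any fixed convention for ties. It is nonzero and vanishes on $E_n$.
\end{as}

Define $\hat\lambda,\hat L,\hat M$ and $S_n^\star$ by substituting $\hat p_{tk}=N_{tkn}/(n\hat\sigma^2_{T_nkn})$, $X_{tkn}$ and $T_n$ into the formulas of Section~\ref{sec:main}. CA's interval for $\tau_n=\eta_n'\mu(P)$ is
\[
\mathrm{CS}_n=\eta_n'S_n^\star\pm z_{1-\alpha/2}\,(\eta_n'\hat M^+\eta_n/n)^{1/2},
\]
where $\alpha\in(0,1)$ and $z_{1-\alpha/2}$ is the standard normal quantile.

\begin{theorem}[CA, Section 4]\label{thm:asy}
Suppose Assumptions~\ref{as:mom}--\ref{as:eta} hold. Let $f(T,\eta,\Pi_{1:T})$ be bounded, and continuous in $\Pi_{1:T}$ for each $(T,\eta)$. Then
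\begin{equation}\label{eq:cover}
\lim_{n\to\infty}\sup_{P\in\mathcal P}
\Big|\E_P\Big[\big\{\one(\tau_n\in\mathrm{CS}_n)-(1-\alpha)\big\}\,f(T_n,\eta_n,\Pi_{1:T_n,n})\Big]\Big|=0.
\end{equation}
In particular, taking $f$ to be an indicator, for all $s$ and $\eta_0$,
\[
\lim_{n\to\infty}\sup_{P\in\mathcal P}\big|P(\tau_n\in\mathrm{CS}_n\mid T_n=s,\eta_n=\eta_0)-(1-\alpha)\big|\,P(T_n=s,\eta_n=\eta_0)=0.
\]
\end{theorem}

\begin{remark}[Relation to the printed statement]\label{rmk:reading}
CA's theorem is printed with $\liminf\inf$ and with $\alpha$ in place of $1-\alpha$. We prove the intended uniform statement, as in their Theorem~B.5. We also make explicit three conventions that their proof uses. The pair $(W_{tn},\Omega_{tn})$ is computed from the realized counts and outcomes of the first $t$ batches. The constant $\epsilon$ is small enough for $[\epsilon,1/\epsilon]$ to contain the limiting entries of $\Omega_{tn}$. Positivity of $\kappa_{t+1,(0)}$ extends to its limits.

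Finally, CA's Assumption~4.5 ranks $W_{T_n,n}$, although their Section~2.1 requires the target to be chosen before the last batch. The index has to be $T_n-1$. To see this, take two arms with unit-variance normal outcomes, two batches, equal allocation, and $\sqrt n(\mu_1-\mu_2)=\delta$. Let the target be the final winner. The centered $t$-statistic for $\mu_1$ and the centered, standardized final contrast $U$ have a bivariate normal limit, with a positive correlation free of $\delta$. Arm~1 wins when $U>-\delta/2$, so its limiting conditional coverage tends to zero as $\delta\to-\infty$.
\end{remark}

\begin{remark}[Proof strategy and relation to earlier work]
We follow CA in passing to subsequences (Andrews, Cheng and Guggenberger, 2020), adding one batch at a time, and using positivity to avoid the discontinuities of the rules. CA, Che and Namkoong (2023), and Niu and Ren (2025) add a batch by bounded-Lipschitz approximation. We use the conditional characteristic function, a familiar tool in martingale limit theory. Its expansion is automatically uniform in the assignment probabilities, including zero.
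\end{remark}

\section{Conclusion}

A location-invariant design is constant along the one direction that conditioning on differences leaves free in the earlier batches. Along that direction, an adaptive experiment has the density of a nonadaptive one. This accounts for both the Gaussian law and the sufficiency statement in CA's core theorem.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D. W. K., X. Cheng and P. Guggenberger (2020). Generic results for establishing the asymptotic size of confidence sets and tests. \emph{Journal of Econometrics} 218, 496--531.

Billingsley, P. (1995). \emph{Probability and Measure}, 3rd ed. Wiley.

Che, E. and H. Namkoong (2023). Adaptive experimentation at scale: A computational framework for flexible batches. arXiv:2303.11582.

Chen, J. and I. Andrews (2023). Optimal conditional inference in adaptive experiments. arXiv:2309.12162, revised January 2026.

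Fisher, R. A. (1934). Two new properties of mathematical likelihood. \emph{Proceedings of the Royal Society A} 144, 285--307.

Hirano, K. and J. R. Porter (2023). Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117.

Lee, J. D., D. L. Sun, Y. Sun and J. E. Taylor (2016). Exact post-selection inference, with application to the lasso. \emph{Annals of Statistics} 44, 907--927.

Nishino, S., T. Shiraishi, T. Katsuoka and I. Takeuchi (2026). Post-ADC inference: Valid inference after active data collection. arXiv:2605.11511.

Niu, Z. and Z. Ren (2025). Assumption-lean weak limits and tests for two-stage adaptive experiments. arXiv:2505.10747.

Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. \emph{Biometrika} 30, 391--421.

Robbins, H. and D. Siegmund (1974). Sequential tests involving two populations. \emph{Journal of the American Statistical Association} 69, 132--139.

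van den Akker, R., B. J. M. Werker and B. Zhou (2025). Valid post-contextual bandit inference. arXiv:2505.13897.

Zhang, K. W., L. Janson and S. A. Murphy (2020). Inference for batched bandits. arXiv:2002.03217.

\endgroup

\appendix
\numberwithin{equation}{section}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{The conditional law and sufficiency}\label{app:core}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $O=\{(t,k):t\le T,\ \Pi_{tk}>0\}$ be the set of observed cells. It is determined by $(T,\Delta X_{1:T-1})$, and by $T$ alone if no cell is empty. Fix a value $o$ of $O$, with last batch $s$. Sums and products below run over cells in $o$. Multiplying the conditional densities in \eqref{eq:model}, the law of the data restricted to $\{O=o\}$ has Lebesgue density
\[
\one(O=o)\prod_{t,k}\sqrt{\frac{np_{tk}}{2\pi}}\,\exp\Big\{-\frac n2\,p_{tk}(x_{tk}-\mu_k)^2\Big\},
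\]
where the indicator and the $p_{tk}$ are computed from $x_{1:s-1}$ by the design.

Change variables to $u=x_{1K}$ and $d_{tk}=x_{tk}-u$ for $t<s$, so that $d_{1K}=0$, and keep $x_s$. The Jacobian is one. \emph{By location-invariance, the indicator and all the $p_{tk}$ depend on $d$ alone.} For fixed $d$, the statistic
\begin{equation}\label{eq:affine}
L=(\lambda'1)\,u+\sum_{t<s,\,k}p_{tk}d_{tk}
\end{equation}
is thus affine in $u$ with positive slope. Moreover,
\[
\sum_{t<s,\,k}p_{tk}(u+d_{tk}-\mu_k)^2=\frac{(L-\lambda'\mu)^2}{\lambda'1}+\text{a term free of $u$},
\]
because the sum and the fraction both have $u$-derivative $2(L-\lambda'\mu)$. Given $O=o$ and $d$, the density of $(u,x_s)$, and hence that of $(L,x_s)$, is therefore proportional to
\[
\exp\Big\{-\frac{n(L-\lambda'\mu)^2}{2\,\lambda'1}\Big\}\ \prod_k\exp\Big\{-\frac n2\,p_{sk}(x_{sk}-\mu_k)^2\Big\}.
\]
This is the normal law in \eqref{eq:law}. It depends on $(T,\Delta X_{1:T-1})$ only through $(T,\Pi_{2:T})$, so it is also the law given $(T,\Pi_{2:T})$.

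Finally, \eqref{eq:affine} recovers $u$ from $L$ and $d$ without using $\mu$. Given $(T,\Delta X_{1:T-1})$, the pair $(L,X_T)$ thus determines all the data, and is sufficient.
\end{proof}

\subsection{The closed form of the estimator}

\begin{proof}[Proof of Lemma~\ref{lem:wls}]
In both cases $a$ vanishes outside $A$. There is a vector $v$ with
\[
p_{Tk}v_k=a_k\ \text{ for all $k$},\qquad \lambda'v=\gamma\,\lambda'1.
\]
Indeed, set $v_k=a_k/p_{Tk}$ on $A$. If $A$ contains every arm, the second equation is the definition of $\gamma$. Otherwise, choose the remaining coordinates to make $\lambda'v=0$, which is possible because every $\lambda_k>0$. It follows that $Mv=\gamma\lambda+a=\eta$.

If $Mz=0$, then $z'Mz=0$ forces $\lambda'z=0$ and $p_{Tk}z_k=0$ for all $k$, so $z'b=0$. Hence $b$ lies in the range of the symmetric matrix $M$. Consequently $\eta'M^+b=v'b$ and $\eta'M^+\eta=v'Mv$. These are the two expressions in \eqref{eq:closed}. The second is positive because $\gamma\lambda+a\ne0$.
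\end{proof}

\section{Proof for Section~\ref{sec:asy}}\label{app:asy}

Write $\Rightarrow$ for weak convergence. We use two standard facts about random vectors (Billingsley, 1995, Section~29). By the continuity theorem, $\xi_n\Rightarrow\xi$ if the characteristic functions converge pointwise to that of $\xi$. By Skorokhod's theorem, if $\xi_n\Rightarrow\xi$, then there are copies with the same laws that converge almost surely.

To prove Theorem~\ref{thm:asy}, it suffices to show that for any $P_n\in\mathcal P$, every subsequence has a further subsequence along which the expectation in \eqref{eq:cover} tends to zero. Put $\mu_n=\mu(P_n)$. By compactness we may assume
\[
\sigma_k^2(P_n)\to\sigma_k^2,\qquad \sqrt n(\mu_{nk}-\mu_{n\ell})\to\delta_{k\ell}\in[-\infty,\infty]\qquad\text{for all }k,\ell.
\]
Then $h_n=\sqrt n(\mu_n-1\max_\ell\mu_{n\ell})$ converges to some $h\in[-\infty,0]^K$, and $J=\{k:h_k>-\infty\}$ is nonempty. So that all variables are defined, we let each experiment run on unobserved after it stops, using $\Pi_1$.

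\subsection{The limit experiment}

Consider model \eqref{eq:model} with $n=1$, $\mu=0$ and the limiting $c_t$ and $\sigma_k^2$. Put $Y_{tk}=c_t\Pi_{tk}X_{tk}$, which is zero in an empty cell. Then $Y_t\mid X_{1:t-1}\sim\N(0,c_t\Pi_t\Sigma)$. Define
\[
W_{tk}=\frac{\sum_{s\le t}Y_{sk}}{\sum_{s\le t}c_s\Pi_{sk}},\qquad
\Omega_t=\Sigma\Big(\sum_{s\le t}c_s\Pi_s\Big)^{-1}.
\]
The diagonal entries of $\Omega_t$ lie in $[\epsilon,1/\epsilon]$.

Run the design of Section~\ref{sec:asy} with each rule $g$ replaced by $\bar g(W_t+h,\Omega_t)$. On the Borel set where a limit does not exist, use the default $0$ for the stopping rule and $\Pi_1$ for an assignment rule. To define $\eta$, rank $k$ above $\ell$ when $W_{T-1,k}-W_{T-1,\ell}+\delta_{k\ell}>0$. Absent ties this is a ranking, being a limit of rankings. If there is a tie, use a fixed ranking.

A common shift of the data shifts $W_t$ by the same amount, which affects neither the existence nor the value of $\bar g$. This design is therefore location-invariant, and \eqref{eq:pivot} applies to it. It has two further properties.

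\begin{enumerate}
\item[(i)] \emph{Almost surely on $\{T>t\}$, all three limits exist at $(W_t+h,\Omega_t)$.} This event is determined by $X_{1:t-1}$. On it, $\Pi_{tj}>0$ for all $j\in J$, by Assumption~\ref{as:rules} and the positivity of $\Pi_1$. Given $X_{1:t-1}$, the matrix $\Omega_t$ is fixed and $(W_{tj})_{j\in J}$ is thus nondegenerate normal. It avoids the null sets in Definition~\ref{def:liac}.

\item[(ii)] \emph{Almost surely there are no ties.} For $k\ne\ell$, the difference $W_{1k}-W_{1\ell}$ has no atoms. Given $X_{1:t-1}$, the difference $W_{tk}-W_{t\ell}$ is nondegenerate normal unless $\Pi_{tk}=\Pi_{t\ell}=0$, in which case it keeps its previous value. So it has no atoms for any $t$, and $T$ takes finitely many values.
\end{enumerate}

\subsection{Convergence of the experiment}

Let $e_{ik}=X_i(k)-\mu_{nk}$ and $Y_{tkn}=n^{-1/2}\sum_{i\in\mathcal I_t}D_{ik}e_{ik}$. Let $\mathcal F_{t-1}$ be generated by the first $t-1$ batches. Given $\mathcal F_{t-1}$, each of
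\[
\sum_{i\in\mathcal I_t}(D_{ik}-\Pi_{tkn}),\qquad
\sum_{i\in\mathcal I_t}D_{ik}e_{ik},\qquad
\sum_{i\in\mathcal I_t}D_{ik}\{e_{ik}^2-\sigma_k^2(P_n)\}
\]
has independent centered terms with uniformly bounded variances, by Assumption~\ref{as:mom}. Each is therefore $O_p(\sqrt n)$. Since $\Pi_{1k}>0$, all cumulative counts are of order $n$, and so
\begin{equation}\label{eq:lln}
\begin{gathered}
N_{tkn}/n=c_t\Pi_{tkn}+o_p(1),\qquad \hat\sigma_{tkn}^2=\sigma_k^2+o_p(1),\\
\sqrt n(W_{tkn}-\mu_{nk})=\frac{\sum_{s\le t}Y_{skn}}{\sum_{s\le t}c_s\Pi_{skn}}+o_p(1).
\end{gathered}
\end{equation}

Let $\varphi_{kn}$ be the characteristic function of $e_{ik}$. Third absolute moments are uniformly bounded, so $\varphi_{kn}(r)=1-\sigma_k^2(P_n)r^2/2+O(|r|^3)$ uniformly in $n$. For fixed $\theta\in\R^K$, this gives
\begin{equation}\label{eq:cf}
\E\big[e^{\mathrm i\theta'Y_{tn}}\mid\mathcal F_{t-1}\big]
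=\Big\{\sum_k\Pi_{tkn}\,\varphi_{kn}(\theta_k/\sqrt n)\Big\}^{n_t}
=e^{-c_t\theta'\Pi_{tn}\Sigma\theta/2}+o(1),
\end{equation}
with an error that is uniform over all values of $\Pi_{tn}$.

Let $H_{tn}=(Y_{1:t-1,n},\,\Pi_{1:t,n},\,\min(T_n,t+1))$, viewed as a vector. It is $\mathcal F_{t-1}$-measurable. Let $H_t$ be its counterpart in the limit experiment, so that $H_{1n}=H_1$ is constant. Suppose $H_{tn}\Rightarrow H_t$. By \eqref{eq:cf}, for all $\psi$ and $\theta$,
\[
\E\,e^{\mathrm i\psi'H_{tn}+\mathrm i\theta'Y_{tn}}
=\E\,e^{\mathrm i\psi'H_{tn}-c_t\theta'\Pi_{tn}\Sigma\theta/2}+o(1)
\ \longrightarrow\ \E\,e^{\mathrm i\psi'H_t+\mathrm i\theta'Y_t}.
\]
Together with \eqref{eq:lln}, this shows
\[
\big(H_{tn},\,Y_{tn},\,\sqrt n(W_{tn}-\mu_n),\,\Omega_{tn}\big)\Rightarrow(H_t,Y_t,W_t,\Omega_t).
\]
If $t<T_0$, pass to almost surely convergent copies. Eventually $\one(T_n>t)=\one(T>t)$. On $\{T\le t\}$ no rule is consulted. On $\{T>t\}$, invariance and (i) give, for each rule $g$,
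\[
g(\sqrt nW_{tn},\Omega_{tn})=g\big(\sqrt n(W_{tn}-\mu_n)+h_n,\,\Omega_{tn}\big)\to\bar g(W_t+h,\Omega_t).
\]
Hence $H_{t+1,n}\Rightarrow H_{t+1}$. By induction,
\begin{equation}\label{eq:joint}
(Y_{1:T_0,n},\Pi_{1:T_0,n},T_n)\Rightarrow(Y_{1:T_0},\Pi_{1:T_0},T).
\end{equation}

\subsection{Conditional coverage}

By \eqref{eq:lln}, we may adjoin all the $N_{tkn}/n$ and $\hat\sigma_{tkn}^2$ to \eqref{eq:joint}. The resulting vector determines $\eta_n$ and
\[
Z_n=\frac{\sqrt n(\eta_n'S_n^\star-\tau_n)}{(\eta_n'\hat M^+\eta_n)^{1/2}}.
\]
Pass once more to almost surely convergent copies.

The discrete quantities eventually equal their limits. This is immediate for $T_n$. If $\Pi_{Tk}=0$, Assumption~\ref{as:prune} forces $\Pi_{Tkn}=0$, and hence $N_{Tkn}=0$, for large $n$. If $\Pi_{Tk}>0$, both are eventually positive. Thus the complement of $E_n$ and the set $\{k:\hat p_{Tk}>0\}$ both eventually equal $A=\{k:\Pi_{Tk}>0\}$. By (ii) the rankings eventually agree as well, so $\eta_n=\eta$.

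For the remaining quantities, $\hat p_{tk}\to p_{tk}$ and
\[
\sqrt n(\hat L-\hat\lambda'\mu_n)=\sum_{t<T,\,k}\frac{Y_{tkn}}{\hat\sigma_{Tkn}^2}\to L,\qquad
\sqrt n(X_{Tkn}-\mu_{nk})=\frac{Y_{Tkn}}{N_{Tkn}/n}\to X_{Tk}\quad(k\in A).
\]
With $A$ and $\eta$ fixed, the coefficients and the positive variance in \eqref{eq:closed} are continuous in $\lambda$ and $(p_{Tk})_{k\in A}$. Lemma~\ref{lem:wls}, with the identity $\gamma\lambda+a=\eta$, therefore gives $Z_n\to Z$ almost surely, where $Z$ is the statistic \eqref{eq:pivot} of the limit experiment.

By \eqref{eq:pivot}, $Z$ is standard normal and independent of $(T,\eta,\Pi_{1:T})$. By dominated convergence, the expectation in \eqref{eq:cover} tends to
\[
\E\Big[\big\{\one(|Z|\le z_{1-\alpha/2})-(1-\alpha)\big\}\,f(T,\eta,\Pi_{1:T})\Big]=0.
\]
This proves Theorem~\ref{thm:asy}.\qed

\end{document}
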